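# The Size of Linear Programs for Multi-Asset Distributionally Robust Martingale Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust martingale optimal transport optimizes over martingales whose $d$ marginals lie within total Wasserstein distance $\varepsilon$ of given laws. We consider laws with $n$ atoms and Lipschitz payoffs that are sums of one-step terms. We ask how large a linear program must be if it may inflate the tolerance to $\alpha\varepsilon$ and err by $\alpha\varepsilon$ in value. With at most $n$ assets, $d\le n$, and $\alpha$ between $49\log^2 n$ and a small power of $d$, the worst-case size is $n^{\Theta(\log d/\log\alpha)}$. The lower bound is unconditional and covers all programs in which the probabilities of the atoms enter as right-hand sides. It holds for the zero payoff and, with another payoff, for marginals in convex order. For $\alpha=d^\eta$ with $\eta$ small, the Exponential Time Hypothesis forces the exponent $\Omega(1/\eta)$ on every algorithm, already for $\eta^{-4}$ assets.

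## 1 Introduction

Martingale optimal transport (MOT) bounds the price of an option over all martingales with prescribed marginals [5]. Zhou, Blanchet and Glynn [19] introduced a distributionally robust version (DRMOT) in which the marginals may move by a total Wasserstein distance $\varepsilon$. They proved sampling bounds for any number of assets. For one asset, $d$ dates and $n$ samples per date, they also gave a linear program (LP) with $O(n^{3d/2})$ variables. It is obtained by introducing a grid and enlarging the tolerance by $O(n^{-1/2})$.

Exponential growth in $d$ is no surprise for an arbitrary path-dependent payoff. Suppose, however, that the payoff is a sum of terms involving two consecutive dates. Then ordinary MOT is an LP with at most $dn^2$ variables, for any number of assets. One might hope that DRMOT has a comparably small LP, particularly if $\varepsilon$ only needs to be respected up to a constant factor.

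We show that this fails when the number of assets is part of the instance. We also determine how much tolerance must be given up to reach a given size.

### 1.1 Formulation of the problem and its motivation

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $\mathcal W$ is the associated 1-Wasserstein distance, logarithms are in base 2, and $[r]=\{1,\dots,r\}$. There are $k$ assets and $d\ge2$ dates.

Let $\mu=(\mu_1,\dots,\mu_d)$ be laws on $[-1,1]^k$. Let $\mathcal M_\mu(\varepsilon)$ be the set of laws $\pi$ of $[-1,1]^k$-valued martingales with $\sum_t\mathcal W(\pi_t,\mu_t)\le\varepsilon$. The DRMOT value and the feasibility radius are
$$I_\mu(\varepsilon)=\sup_{\pi\in\mathcal M_\mu(\varepsilon)}\mathbb E_\pi f,\qquad R_\mu=\min\{\varepsilon\ge0:\mathcal M_\mu(\varepsilon)\neq\varnothing\},$$
with $\sup\varnothing=-\infty$. We only consider *one-step payoffs*. These have the form $f(x)=\sum_{t<d}f_t(x_t,x_{t+1})$ and satisfy $|f(x)-f(x')|\le\sum_t\|x_t-x_t'\|$. By compactness, the supremum is attained whenever the problem is feasible.

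A *fitting pair* $(M,X)$ consists of a $[-1,1]^k$-valued martingale $M$ and a process $X$ adapted to the same filtration, with $X_t\sim\mu_t$. Its *cost* is $\sum_t\mathbb E\|M_t-X_t\|$. A law belongs to $\mathcal M_\mu(\varepsilon)$ exactly when it is the law of $M$ in a fitting pair of cost at most $\varepsilon$. To build the pair, draw the $X_t$ independently given $M$, each from an optimal coupling with $M_t$. The same gluing shows that our definition agrees with that of [19].

Now fix sets $A_1,\dots,A_d\subset[-1,1]^k$ of at most $n$ atoms each, a one-step payoff, and $\varepsilon>0$. We identify marginals carried by these sets with their vector of weights.

**Definition 1.** Let $\alpha\ge1$. We call $\mu$ *positive* if $I_\mu(\varepsilon)\ge0$, and *$\alpha$-negative* if $I_\mu(\alpha\varepsilon)<-\alpha\varepsilon$. An *$\alpha$-separator* is a finite system of linear equations and non-strict inequalities, in the weights and in auxiliary variables, that is solvable for every positive $\mu$ and for no $\alpha$-negative $\mu$. Its *size* is its number of inequalities.

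The coefficients may depend in any way on the atoms, $f$, $\varepsilon$ and $\alpha$. Suppose an LP has the weights on its right-hand side, as the primal program of [19] does, and its maximum lies between $I_\mu(\varepsilon)$ and $I_\mu(\alpha\varepsilon)+\alpha\varepsilon$. Requiring its objective to be nonnegative then gives an $\alpha$-separator. For $f=0$, a separator simply distinguishes $R_\mu\le\varepsilon$ from $R_\mu>\alpha\varepsilon$.

### 1.2 The main question and our contributions

Our goal is to find the smallest size of an $\alpha$-separator.

A) We construct a hierarchy of LPs that use no grid. Level $h$ has size $O(kd^3n^{h+1})$ and inflates the tolerance by the factor $3h\lceil d^{1/h}\rceil$ (Theorem 1).

B) We prove that this trade-off is optimal up to a constant factor in the exponent, for $\alpha$ between a polylogarithm and a small power of $d\le n$ (Theorem 2 and Corollary 2). No complexity assumption is needed. In particular, LPs of size polynomial in $k,n,d$ cannot achieve $\alpha=d^{o(1)}$.

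C) At the accuracy used in [19], we show that feasibility alone requires size $n^{\Omega(d)}$, for large $d$ and $n$ and at most $d^2$ assets (Theorem 3). So a multi-asset version of the LP of [19] cannot avoid an exponent linear in $d$.

D) Under the Exponential Time Hypothesis (ETH), the lower bound for $\alpha=d^\eta$ extends to all deterministic algorithms, with empirical measures as input (Theorem 4).

The lower bounds concern several assets. Remark 1 explains why the number of assets must grow with the exponent.

### 1.3 Related literature

Strassen's theorem [18] characterizes $R_\mu=0$ by the convex order. Gerhold and Gülüm [11] characterize sequences on the line that are near a convex-ordered sequence, for several other metrics. Alfonsi, Corbetta and Jourdain [1] treat two-marginal projections in the convex order and iterate them over dates. Chevallier, De Marco and Lévy-dit-Vehel [8] repair arbitrage by a projection on path space. Chen, Xu and Zhang [7] study an entropic two-marginal problem with one relaxed marginal.

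Guo and Obłój [13] keep the marginals and relax the one-step martingale condition. The first level of our hierarchy is essentially their program. The higher levels use three familiar devices: the interval structure of Fenwick trees [9], random shifts of a hierarchical partition [4], and the gluing of local laws used for structured multi-marginal transport [3].

The closest lower bounds concern static problems. Wasserstein barycenters are NP-hard to compute [2], and it is NP-hard to decide whether several Wasserstein balls intersect [17]. For $\min_\nu\sum_t\mathcal W(\nu,\mu_t)$, however, the best input measure is a 2-approximation by the triangle inequality. We know of no earlier unbounded-factor lower bound, or lower bound on LP size, for DRMOT.

Our reductions start from the consistency problem for local marginals, whose hardness goes back to Pitowsky [16]. The unconditional bounds use the theorem of Braun, Fiorini, Pokutta and Steurer [6], which extends [10]. The masking in Section 6 adapts the commit-and-reveal and secret-sharing ideas of zero-knowledge proofs [12, 15].

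### 1.4 Organization

Sections 2 and 3 state the upper and lower bounds and the lemmas behind them. Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 proves Theorem 4. The lemmas shared by the lower bounds are proved in Section 7.

## 2 Linear Programs for DRMOT: Upper Bounds

A drift at a single date can displace all later marginals, so one-step constraints lose a factor of order $d$. We therefore constrain drifts on several time scales.

### 2.1 A Hierarchy of Dates

Fix an integer $1\le h\le1+\log d$, and put $B=\lceil d^{1/h}\rceil$ and $\alpha_h=3hB$. The following objects depend on a *shift* $\tau\in\{0,\dots,B^{h-1}-1\}$.

The *level* $v(t)$ of a date $t\in[d]$ is the largest $v\le h-1$ such that $B^v$ divides $t+\tau$. A date is an *anchor* if all later dates have strictly lower level. In particular, $d$ is an anchor. For $t<d$, define $t^+$ as follows:

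- if $t$ is not an anchor, $t^+$ is the first later date of level at least $v(t)$, namely $t+B^{v(t)}$;
- if $t$ is an anchor, $t^+$ is the next anchor.

Set
$$\omega_t=B^{1+\min\{v(t),v(t^+)\}},\qquad S_t=\{s\le t:s^+>t\}.$$
Let $a(t)$ be the first anchor at or after $t$.

**Lemma 1.**

(a) For $t<d$, we have $t\in S_t$, $|S_t|\le h$ and $S_t\subseteq S_{t^+-1}$.

(b) The sequence $t,t^+,(t^+)^+,\dots$ reaches $a(t)$. Call its terms before $a(t)$ the *chain* of $t$. A non-anchor $u$ lies on at most $\omega_u$ chains. An anchor $u<d$ satisfies $d-u\le\omega_u$.

(c) If $\rho_1,\dots,\rho_d\ge0$, the average over $\tau$ of $\sum_{t<d}\omega_t(\rho_t+\rho_{t^+})$ is at most $\alpha_h\sum_t\rho_t$.

The next lemma removes drift without leaving the cube.

**Lemma 2.** For every adapted $[-1,1]^k$-valued process $Y$, there is a $[-1,1]^k$-valued martingale $M$ in the same filtration with
$$\mathbb E\|M_t-Y_t\|\le\sum_{u<t}\mathbb E\big\|\mathbb E[Y_{u+1}\mid\mathcal F_u]-Y_u\big\|\quad\text{for all }t.$$

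### 2.2 The Linear Program

Write $A_S=\prod_{s\in S}A_s$. For each shift $\tau$ and each $t<d$, the variable $p_t^\tau$ is a nonnegative measure on $A_{S_t\cup\{t+1\}}$. By Lemma 1(a), we can define
$$\Delta_t^\tau=\sum_{z\in A_{S_t}}\Big\|\sum_{x:\,x_{S_t}=z}p^\tau_{t^+-1}(x)\,(x_{t^+}-x_t)\Big\|.$$
Let $J_h(\varepsilon)$ be the maximum of $\sum_{\tau,t,x}p_t^\tau(x)f_t(x_t,x_{t+1})$ under the following constraints, with $J_h(\varepsilon)=-\infty$ if they cannot be met.

1. For $t\le d-2$, the measures $p_t^\tau$ and $p_{t+1}^\tau$ have the same marginal on $S_{t+1}$.
2. For $s\in\{t,t+1\}$, the date-$s$ marginals of $p_t^\tau$ sum over $\tau$ to $\mu_s$.
3. $\sum_\tau\sum_{t<d}\omega_t\Delta_t^\tau\le\alpha_h\varepsilon$.

**Theorem 1.** For any marginals with at most $n$ atoms each and any one-step payoff, $J_h(\varepsilon)$ is the value of an LP with $O(kd^3n^{h+1})$ variables and constraints, and
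$$I_\mu(\varepsilon)-\varepsilon\;\le\;J_h(\varepsilon)\;\le\;I_\mu(\alpha_h\varepsilon)+\alpha_h\varepsilon .$$

**Corollary 1.** If $\alpha\ge49\log^2d$, there is always an $\alpha$-separator of size $O\big(kd^3n^{2+2\log d/\log\alpha}\big)$.

*Proof.* Take $h=\lceil2\log d/\log\alpha\rceil\le\log d$. Then $B\le2\sqrt\alpha$, so $\alpha_h+1\le7\sqrt\alpha\log d\le\alpha$. Require the objective to be at least $-\varepsilon$ and apply Theorem 1. ∎

## 3 Linear Programs for DRMOT: Lower Bounds

Empirical marginals need not be in convex order, while the population marginals in [19] are assumed to be. To cover both, we use two settings.

- **Setting (i).** The payoff is $f=0$.
- **Setting (ii).** Correctness is required only for marginals that increase in convex order. The payoff is the one-step payoff
$$f^*(x)=-\tfrac12\sum_{t<d}|\chi(x_{t+1})-\chi(x_t)|,$$
where $\chi(x)$ is the distance from the last coordinate of $x$ to $\{-\frac12,\frac12\}$.

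### 3.1 Unconditional Bounds

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $n,d\ge2$ and $\log(nd)\le\alpha\le\min\{n,d\}^{1/C}$. In each of the two settings there are
$$k\le\Big(\frac{\log n\,\log d}{\log^2\alpha}\Big)^2,$$
sets of at most $n$ atoms in $[-1,1]^k$, and $\varepsilon\ge d^{-3}$, for which every $\alpha$-separator has size at least $n^{c\log d/\log\alpha}$.

Together with Corollary 1, this identifies the exponent.

**Corollary 2.** Let $2\le d\le n$ and $49\log^2n\le\alpha\le d^{1/C}$. In the worst case over instances with at most $n$ assets, the smallest $\alpha$-separator has size $n^{\Theta(\log d/\log\alpha)}$.

For example, let $n=d$ be large. For small fixed $\eta$, the factor $d^\eta$ costs size $d^{\Theta(1/\eta)}$, and $\eta^{-4}$ assets suffice for the lower bound. The factor $49\log^2d$ costs size $d^{\Theta(\log d/\log\log d)}$.

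Almost no inflation is far more expensive.

**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds for $d\ge C$ and all $n\ge n_0(d)$. In Setting (i) with $\varepsilon=4$, there are $k\le d^2$ and sets of at most $n$ atoms for which every $(1+n^{-1/3})$-separator has size at least $n^{cd}$. Conversely, Setting (i) always admits a $1$-separator of size $O(kdn^d)$.

We do not determine the exponent for $\alpha$ between the ranges of these two theorems.

### 3.2 General Algorithms

We use the following standard consequence of ETH [14]. For some $s_0>0$, no deterministic algorithm decides 3-colourability of graphs with $N$ vertices and edges in total in time $O(2^{s_0N})$.

**Theorem 4.** Assume ETH. There are $c,\eta_0>0$ such that the following holds for each $\eta\in(0,\eta_0)$, in each of the two settings. No deterministic algorithm running in time $O((nd)^{c/\eta})$ distinguishes positive from $d^\eta$-negative instances with at most $\eta^{-4}$ assets. This holds even when each marginal is the empirical measure of $n$ listed points and all input numbers are rationals with $O(\log(nd))$ bits.

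For large $d$, solving the LP of Corollary 1 takes time $(nd)^{O(1/\eta)}$ on these inputs. Thus the order of the exponent is again optimal.

**Remark 1.** The number of assets must grow with the exponent in Theorem 2. Indeed, for $\varepsilon\le1$ there is a $3$-separator of size $n(kd/\varepsilon)^{O(k)}$. Take a grid within distance $\varepsilon/(2d^2)$ of every point of the cube. The variables are consistent laws of consecutive pairs on the grid, and couplings of their marginals with the $\mu_t$. Require total transport cost at most $2\varepsilon$, total mean one-step drift at most $\varepsilon/d$, and expected payoff at least $-\varepsilon$.

For positive $\mu$, rounding an optimal martingale gives a solution. Conversely, Lemma 2 applied to the Markov chain of a solution gives $I_\mu(3\varepsilon)\ge-2\varepsilon$.

### 3.3 Encoding Local Marginals

A *local system* describes $r$ variables with values in $[q]$. It consists of:

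- a partition of $[r]$ into *blocks* $G_1,\dots,G_h$, with a law $\kappa_j$ on $[q]^{G_j}$ for each block;
- *tests* $T_1,\dots,T_m\subseteq[r]$ covering $[r]$, with a law $\lambda_e$ on $[q]^{T_e}$ for each test.

We require each single variable to have the same marginal in its block and in every test containing it. The system is *consistent* if some random $y\in[q]^r$ has all the $\kappa_j$ and $\lambda_e$ as marginals. It is *$\theta$-consistent* if some random $y$ satisfies $|\mathbb P(y_{T_e}\in F)-\lambda_e(F)|\le\theta$ for all $e$ and all sets $F$.

We use $k=r+m$ assets. The value $y_l$ is stored as $\pm y_l/q$, with an independent fair sign for each $l$. Let $\bar\kappa_j$ and $\bar\lambda_e$ be the resulting laws, extended to $\mathbb R^r$ by zero coordinates. Let $\varphi_l\ge1/m$ be the fraction of tests containing $l$. Draw $\iota$ uniformly from $[m]$, then draw $\sigma\sim\bar\lambda_\iota$, and let $\nu$ be the law of
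$$\xi=\Big((\sigma_l/\varphi_l)_{l\in[r]},\ (\mathbf 1_{\{\iota=e\}}-1/m)_{e\in[m]}\Big)\in[-m,m]^k.\tag{1}$$

The marginals will display one block at a time and end with $\nu$, which displays one random test. A martingale has to retain the blocks that are no longer displayed, and it pays for doing so. The first construction makes this payment very small. Earlier blocks have smaller amplitude, and each block is displayed for much longer than it is hidden.

**Lemma 3.** Let $B\ge2$ be an integer, $d\ge3B^{h-1}$ and $0<\gamma\le1/m$. Split the dates into consecutive epochs $1,\dots,h+1$, where epoch $j\le h$ has length $L_j=B^{h-j}$. Let $D$ be the diagonal map that multiplies the coordinates in $G_j$ by $\gamma/L_j$ and the last $m$ coordinates by $\gamma$. Let $\mu_t$ be the image under $D$ of $\bar\kappa_j\otimes\delta_0$ in epoch $j\le h$, and of $\nu$ in epoch $h+1$.

(a) If the system is consistent, then $R_\mu\le2r\gamma/B$.

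(b) In every case, the system is $(8mrq^2R_\mu/\gamma)$-consistent.

The second construction uses few dates and makes the payment a known constant.

**Lemma 4.** Let $d\ge2h+1$. At dates $2j-1$ and $2j$, for $j\le h$, take $\bar\kappa_j\otimes\delta_0$ with the coordinates in $[r]\setminus G_j$ changed to $+1$ and to $-1$, respectively. At the remaining dates take $\nu$. Let $\mu$ be this sequence scaled by $1/m$, and put $\varepsilon_0=2(h-1)r/m$.

(a) If the system is consistent, then $R_\mu\le\varepsilon_0$.

(b) In every case, $R_\mu\ge\varepsilon_0$ and the system is $8m^2rq^2(R_\mu-\varepsilon_0)$-consistent.

In both constructions the possible atoms do not depend on $(\kappa,\lambda)$, and the weights are linear in $(\kappa,\lambda)$. The last lemma passes from Setting (i) to Setting (ii).

**Lemma 5.** Suppose each $\mu_t$ is centred and supported in $[-\frac1{kd},\frac1{kd}]^k$. Let $\varrho_a$ be uniform on $\{-a,a\}$, and let $\zeta$ be uniform on the $2k$ points $\pm\mathbf e_i/d$. On $[-1,1]^{k+1}$, define
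$$\mu_t'=\frac1d\Big(\mu_t\otimes\varrho_{1/2}+(d-t)\,\delta_0+(t-1)\,\zeta\otimes\varrho_1\Big).$$
Then $\mu'$ increases in convex order. For the payoff $f^*$ and tolerance $\varepsilon/d$, it is positive if $R_\mu\le\varepsilon$, and $\alpha$-negative if $R_\mu>17\alpha\varepsilon$.

The marginals of Lemma 3 satisfy these hypotheses when $\gamma=1/(mkd)$.

## 4 Proof of Theorem 1

There are $B^{h-1}\le2^{h-1}d\le d^2$ shifts. Each $p_t^\tau$ has at most $n^{h+1}$ entries, and each $\Delta_t^\tau$ is a sum of at most $kn^h$ absolute values of linear forms. This gives the stated size.

*The first inequality.* Let $(M,X)$ be a fitting pair of cost at most $\varepsilon$, and put $\rho_t=\mathbb E\|M_t-X_t\|$. By Lemma 1(c), some shift $\tau$ satisfies $\sum_{t<d}\omega_t(\rho_t+\rho_{t^+})\le\alpha_h\varepsilon$. For this shift let $p_t^\tau$ be the law of $X_{S_t\cup\{t+1\}}$, and set all other variables to zero.

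Since $X_{S_t}$ is $\mathcal F_t$-measurable and $M$ is a martingale,
$$\Delta_t^\tau=\mathbb E\big\|\mathbb E[X_{t^+}-X_t\mid X_{S_t}]\big\|\le\rho_t+\rho_{t^+}.$$
All constraints therefore hold. The objective equals $\mathbb Ef(X)\ge\mathbb Ef(M)-\varepsilon$.

*The second inequality.* Take a feasible point. By constraint 1, the total mass of $p_t^\tau$ does not depend on $t$. By constraint 2, these masses sum to one over $\tau$. Fix a shift of positive mass, normalize its measures to be probabilities, and drop the superscript.

Draw $(X_1,X_2)$ from $p_1$. Given the past, draw $X_{t+1}$ from $p_t(\cdot\mid X_{S_t})$. Let $(\mathcal F_t)$ be the natural filtration. Since $S_{t+1}\subseteq S_t\cup\{t+1\}$, constraint 1 and induction show that $X_{S_t\cup\{t+1\}}\sim p_t$.

For $u\ge t$ we have $S_u\cap[t]\subseteq S_t$. Hence the conditional law of the future given $\mathcal F_t$ depends only on $X_{S_t}$, and
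$$\mathbb E\big\|\mathbb E[X_{t^+}\mid\mathcal F_t]-X_t\big\|=\Delta_t.\tag{2}$$

Put $Y_t=\mathbb E[X_{a(t)}\mid\mathcal F_t]$, which lies in the cube. Telescoping along the chain of $t$ and using (2), we bound $\mathbb E\|Y_t-X_t\|$ by the sum of $\Delta_u$ over that chain. Lemma 1(b) gives
$$\sum_t\mathbb E\|Y_t-X_t\|\le\sum_{u\text{ not an anchor}}\omega_u\Delta_u.\tag{3}$$

At a non-anchor $u$ we have $a(u+1)=a(u)$, so $Y$ has no drift. At an anchor $u<d$ we have $Y_u=X_u$ and $a(u+1)=u^+$, so the drift has mean norm $\Delta_u$. Lemmas 2 and 1(b) give a martingale $M$ in the cube with
$$\sum_t\mathbb E\|M_t-Y_t\|\le\sum_{\text{anchors }u<d}(d-u)\Delta_u\le\sum_{\text{anchors }u<d}\omega_u\Delta_u.\tag{4}$$

Finally, draw the shift at date 1 according to the masses, and run the corresponding construction. By constraint 2, this is a fitting pair. By (3), (4) and constraint 3, its cost is at most $\alpha_h\varepsilon$. The objective is $\mathbb Ef(X)\le\mathbb Ef(M)+\alpha_h\varepsilon\le I_\mu(\alpha_h\varepsilon)+\alpha_h\varepsilon$. ∎

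### 4.1 Proofs of the Lemmas Supporting Theorem 1

*Proof of Lemma 1.* Note that $a(t)$ is the last date of maximal level in $[t,d]$. It follows, whether or not $s$ is an anchor, that
$$s<t<s^+\quad\Longrightarrow\quad v(t)<v(s)\ \text{ and }\ v(t)\le v(s^+).\tag{5}$$
In this situation $t$ is not an anchor and $t^+\le s^+$.

(a) Clearly $t\in S_t$. By (5), levels strictly decrease along $S_t$, so $|S_t|\le h$. Every $s\in S_t$ has $s^+\ge t^+$, so it belongs to $S_{t^+-1}$.

(b) If $t$ is not an anchor, then $v(a(t))\ge v(t)$ gives $t^+\le a(t)$. So the sequence reaches $a(t)$.

An interval of dates with all levels at most $v$ has at most $B^{v+1}$ elements. This follows from divisibility if $v<h-1$, and from $d\le B^h$ if $v=h-1$. If a non-anchor $u$ lies on the chain of $t$, then all levels in $[t,u]$ are at most $v(u)$. There are thus at most $B^{v(u)+1}=\omega_u$ such $t$. If $u<d$ is an anchor, all levels in $(u,d]$ are at most $v(u^+)$. So $d-u\le B^{v(u^+)+1}=\omega_u$.

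(c) Consider the coefficient of $\rho_u$. The term $t=u$ contributes at most $B^{v(u)+1}$. At most one anchor has $t^+=u$, and it contributes at most the same amount. For each $v\le v(u)$, at most one non-anchor of level $v$ has $t^+=u$, and it contributes $B^{v+1}$. The coefficient is therefore at most
$$3B\sum_{v=0}^{h-1}B^v\,\mathbf 1\{B^v\text{ divides }u+\tau\}.$$
Its average over $\tau$ is $3hB$. ∎

*Proof of Lemma 2.* We work one coordinate at a time. Put $M_1=Y_1$. Given $M_t$, let $y=\mathbb E[Y_{t+1}\mid\mathcal F_t]$. If $M_t>y$, put
$$M_{t+1}=Y_{t+1}+\frac{M_t-y}{1-y}\,(1-Y_{t+1}).$$
If $M_t<y$, move towards $-1$ in the same way. If $M_t=y$, put $M_{t+1}=Y_{t+1}$.

Then $M_{t+1}\in[-1,1]$, its conditional mean is $M_t$, and
$$\mathbb E[\,|M_{t+1}-Y_{t+1}|\mid\mathcal F_t]=|M_t-y|\le|M_t-Y_t|+|Y_t-y|.$$
Induction and summation over the coordinates finish the proof. ∎

## 5 Proofs of Theorems 2 and 3

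Let $\mathrm{COR}(N)=\operatorname{conv}\{zz^\top:z\in\{0,1\}^N\}$. We use the following result, which is the "hard pair" theorem of [6] with approximation factor 2.

**Lemma 6 (Braun, Fiorini, Pokutta and Steurer).** There are $c_0,N_0>0$ such that the following holds for $N\ge N_0$. If $K$ is a linear image of a polyhedron described by equations and $s$ inequalities, and
$$\mathrm{COR}(N)\subseteq K\subseteq\{\Gamma:\langle2\operatorname{diag}(a)-aa^\top,\Gamma\rangle\le2\ \text{ for all }a\in\{0,1\}^N\},$$
then $s\ge2^{c_0N}$.

**Lemma 7.** Let $q=2^b$, $r\ge2$ and $N=rb\ge N_0$. Fix the blocks, and let the tests be all pairs in $[r]$. Consider a linear system with $s$ inequalities in $(\kappa,\lambda)$ and auxiliary variables. Suppose it is solvable for every consistent local system, and every local system for which it is solvable is $N^{-2}$-consistent. Then
$$s+\sum_jq^{|G_j|}+mq^2\ge2^{c_0N}.$$

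*Proof.* Add the linear equations and the nonnegativity constraints that define a local system. The number of inequalities is now the left side above.

Identify $[q]^r$ with $\{0,1\}^N$. For each two bits $i,i'$, possibly equal, fix a test containing both. Let $\Gamma_{ii'}(\lambda)$ be the probability under that test's law that both bits equal 1. Let $K$ be the image of the solution set under the linear map $\Gamma$.

Consistent systems show that $K\supseteq\mathrm{COR}(N)$. Every point of $K$ is entrywise within $N^{-2}$ of a point of $\mathrm{COR}(N)$. The matrix $2\operatorname{diag}(a)-aa^\top$ has entries in $\{-1,0,1\}$, and its inner product with $zz^\top$ is $2a^\top z-(a^\top z)^2\le1$. Its inner product with a point of $K$ is thus at most 2, and Lemma 6 applies. ∎

*Proof of Theorem 2.* Take $C$ large. The hypotheses give $\alpha\ge2$, and then $\alpha\ge\log(nd)\ge2C$. Put
$$b=\lfloor\log\alpha\rfloor-1,\qquad g=\Big\lfloor\frac{\log n}{2\log\alpha}\Big\rfloor,\qquad h=\Big\lfloor\frac{\log d}{20\log\alpha}\Big\rfloor,\qquad B=\lfloor\alpha^{20}\rfloor.$$
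Use $q=2^b$, $h$ blocks of $g$ variables each, and all pairs as tests. With $r=gh$ and $N=rb$, we have
$$2q\le\alpha,\qquad \frac{\log n\log d}{320\log\alpha}\le N\le\alpha^2,\qquad r+m+1\le r^2\le\alpha^4.$$
In particular $N\ge N_0$. Both $k=r+m$ and $k+1$ satisfy the stated bound on the number of assets.

Since $3B^{h-1}\le B^h\le d$, we can apply Lemma 3 with $\gamma=1/(mkd)$. The number of atoms at a date is at most $\max\{(2q)^g,m(2q)^2\}\le\sqrt n$. Put $\varepsilon=2r\gamma/B$. Since $mkB\le\alpha^{28}\le d$, we have $\varepsilon\ge d^{-2}$.

A consistent system has $R_\mu\le\varepsilon$. If $R_\mu\le17\alpha\varepsilon$, then the system is $\theta$-consistent with
$$\theta=\frac{272\,\alpha\,mr^2q^2}{B}\le\frac{272\,\alpha^{11}}B\le\alpha^{-4}\le N^{-2}.$$

In Setting (i), substitute the linear map $(\kappa,\lambda)\mapsto\mu$ into an $\alpha$-separator. The result satisfies the hypotheses of Lemma 7. In Setting (ii), do the same with the affine map $(\kappa,\lambda)\mapsto\mu'$ of Lemma 5 and the tolerance $\varepsilon/d\ge d^{-3}$. There are then at most $2\sqrt n+4k+1\le n$ atoms per date.

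In both cases $hq^g+mq^2\le(h+1)\sqrt n\le n$. The separator therefore has size at least
$$2^{c_0N}-n\ge n^{c_0\log d/(320\log\alpha)}-n.$$
Since $\log d/\log\alpha\ge C$, the claim follows for large $C$. ∎

*Proof of Theorem 3.* Put $h=r=\lfloor(d-1)/2\rfloor$, with one variable per block and all pairs as tests. Let $b=\lfloor\frac18\log n\rfloor$ and $q=2^b$, and apply Lemma 4. Then $k=r+m\le d^2$ and $\varepsilon_0=4$. For large $n$, there are at most $4mq^2\le n$ atoms per date.

Consistent systems are positive. If $R_\mu\le4(1+n^{-1/3})$, then the system is $\theta$-consistent with
$$\theta=32m^2rq^2n^{-1/3}=O_d(n^{-1/12}).$$
As $N=rb=O_d(\log n)$, we have $\theta\le N^{-2}$ for large $n$. By Lemma 7, every separator has size at least $2^{c_0N}-n\ge n^{c_0d/27}-n$. This proves the lower bound for large $C$.

For the upper bound, take a fitting pair and replace $M_t$ by $\mathbb E[M_t\mid X_1,\dots,X_t]$. This is a martingale in the cube for the filtration of $X$, and Jensen's inequality shows that the cost does not increase.

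Such a pair is described by the law $p$ of $X$ on $A_1\times\dots\times A_d$ and the vectors $z(x)=p(x)M_d(x)$. The constraints are that $p$ has marginals $\mu_t$ and that $|z_i(x)|\le p(x)$ for all $i$ and $x$. Every such $(p,z)$ defines a fitting pair, whose cost is
$$\sum_t\sum_{x_1,\dots,x_t}\Big\|\sum_{x_{t+1},\dots,x_d}\big(z(x)-p(x)x_t\big)\Big\|.$$
Requiring this to be at most $\varepsilon$ gives a $1$-separator of size $O(kdn^d)$. ∎

## 6 Proof of Theorem 4

An algorithm must be given numerical weights. We therefore need a local system whose laws can be written down without knowing a colouring.

Fix $g=\lfloor1/(20\eta)\rfloor$. Take a graph without isolated vertices and with $N$ vertices and edges in total, where $N$ is large. Orient its edges arbitrarily, and put $b=\lceil N/g^2\rceil$ and $q=6^b$.

*Variables.* Split the vertices into at most $g^2$ groups of size at most $b$. Split the edges into at most $g^4+g^2$ batches of size at most $b$, so that all edges in a batch join the same two groups (which may coincide).

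Attach to each vertex $u$ two symbols $\psi_u^1,\psi_u^2\in\mathbb F_3$. Attach to each edge $uv$ a pair $(a_{uv},z_{uv})\in\{1,2\}\times\mathbb F_3$ and two symbols $o_{uv}^1,o_{uv}^2\in\mathbb F_3$. This gives five types of data. A variable is the list of the data of one type on one group or batch, and we embed its alphabet in $[q]$. There are $r\le8g^4$ variables.

*Tests.* Each batch has three tests, so $m\le6g^4$. For $i=1,2$, test $i$ contains $\psi^i$ on the relevant groups, and $(a,z)$ and $o^i$ on the batch. Its law is uniform on the solutions of
$$o_{uv}^i=a_{uv}(\psi_u^i-\psi_v^i)+(-1)^iz_{uv}\quad\text{for all }uv\text{ in the batch}.\tag{6}$$
The third test contains $o^1$ and $o^2$ on the batch. Its law is uniform on the solutions of
$$o_{uv}^1+o_{uv}^2\ne0\quad\text{for all }uv\text{ in the batch}.\tag{7}$$

*Blocks.* For each type, put variables into a block until it covers at least $N/g$ vertices or edges, and then start a new block. This gives $h\le5g$ blocks, each covering at most $N/g+b$ vertices or edges. Each block has the uniform law on the product of its alphabets. Every single variable is uniform in its block and in its tests, so this is a local system.

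Suppose the graph has a proper colouring $\psi$ with values in $\mathbb F_3$. Draw $\psi^1$ and $(a,z)$ independently and uniformly, put $\psi^2=\psi-\psi^1$, and define $o^1,o^2$ by (6). The data of each type are uniform, and the first two tests have the required laws. The sums
$$o_{uv}^1+o_{uv}^2=a_{uv}(\psi_u-\psi_v)$$
are independent and uniform on $\{1,2\}$, and $o^1$ is uniform given $(\psi^1,a)$. So the third test also has the required law, and the system is consistent.

Suppose instead that the graph is not 3-colourable. Any solution of all the conditions (6) and (7) would make $\psi^1+\psi^2$ a proper colouring. Hence every $y\in[q]^r$ falls outside the support of some $\lambda_e$. For a random $y$, some test fails with probability at least $1/m$. The system is thus not $\theta$-consistent for any $\theta<1/m$.

Apply Lemma 3 with $B=q^4$, $d=B^{5g}$ and $\gamma=1/(mkd)$, and put $\varepsilon=2r\gamma/q^4$. Note that $d^\eta=q^{20g\eta}\le q$. A colourable graph gives $R_\mu\le\varepsilon$. A graph that is not colourable gives
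$$R_\mu\ge\frac{\gamma}{8m^2rq^2}>17q\varepsilon\ge17d^\eta\varepsilon$$
as soon as $q>272m^2r^2$, which holds for large $N$. This is the reduction for Setting (i), and Lemma 5 gives the reduction for Setting (ii). At most $14g^4+1\le\eta^{-4}$ assets are used.

In both settings, all weights are multiples of $1/n$ for
$$n=4kd\cdot2^rm\cdot6^{\lceil N/g\rceil+3b}.$$
So each marginal is the empirical measure of $n$ points. The coordinates and the tolerance are rationals with $O(\log(nd))$ bits. For an absolute constant $K$, we have $\log(nd)\le KN/g+O_g(1)$, and the instance can be written down in time $(nd)^{O(1)}$.

Since $1/\eta\le40g$, an algorithm as in the theorem would decide 3-colourability in time $O_g(2^{O(N/g)}+2^{40KcN})$. For small enough $c$ and $\eta_0$ this is $O(2^{s_0N})$, contradicting ETH. ∎

## 7 Proofs of the Lemmas Supporting Theorems 2, 3 and 4

Both constructions rest on one martingale. Suppose $y$ witnesses the consistency of a local system. Put $s_l=\pm y_l/q$ with independent fair signs. For $j\le h$, let $U_j$ equal $s$ on $G_1\cup\dots\cup G_j$ and zero elsewhere, and let $V_j=0\in\mathbb R^m$. Draw $\iota$ uniformly and independently, let $\sigma$ equal $s$ on $T_\iota$ and zero elsewhere, and let $(U_{h+1},V_{h+1})=\xi$ as in (1).

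The fair signs make the steps up to time $h$ martingale steps. The last step is one as well, because $\mathbb P(l\in T_\iota)=\varphi_l$ and $\iota$ is uniform. The terminal law is $\nu$. We call $(U,V)$ the *basic martingale*. The next lemma is an approximate converse.

**Lemma 8.** Fix any local system, and let $(U_j,V_j)_{j\le h+1}$ be a martingale in $\mathbb R^r\times\mathbb R^m$. Let $s\in\mathbb R^r$ be random, with $s_{G_j}$ being $\mathcal F_j$-measurable and distributed as the $G_j$-coordinates of $\bar\kappa_j$. Let $\xi\sim\nu$. Suppose that
$$\mathbb E\|(U_j-s)_{G_j}\|\le\delta\ \ (j\le h),\qquad\mathbb E\|V_h\|\le\delta,\qquad\mathbb E\|(U_{h+1},V_{h+1})-\xi\|\le\delta.$$
Then the system is $8mrq^2\delta$-consistent.

*Proof.* Read $(\iota,\sigma)$ off $\xi$. If $g_1,\dots,g_m\in[-1,1]$ are $\mathcal F_h$-measurable, the martingale property of $V$ gives
$$\Big|\mathbb E\sum_eg_e\big(\mathbf 1_{\{\iota=e\}}-1/m\big)\Big|\le2\delta.\tag{8}$$

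Fix $l\in G_j$ and put $\beta=\mathbb Es_l^2$. The single-variable marginals agree, so $\mathbb E\sigma_l^2=\varphi_l\beta$. Since $|s_l|\le1$,
$$\mathbb E[s_l\sigma_l]/\varphi_l\ge\mathbb E[s_lU_{h+1,l}]-\delta=\mathbb E[s_lU_{j,l}]-\delta\ge\beta-2\delta.$$
By (8), $\mathbb E[s_l^2\mathbf 1_{\{l\in T_\iota\}}]\le\varphi_l\beta+2\delta$. Recall that $\sigma_l=0$ when $l\notin T_\iota$. Expanding the square gives
$$\mathbb E\big[(s_l-\sigma_l)^2\mathbf 1_{\{l\in T_\iota\}}\big]\le2\delta+4\varphi_l\delta\le6\delta.$$
Distinct stored values differ by at least $1/q$. Hence $s$ and $\sigma$ agree on $T_\iota$ outside an event of probability at most $6rq^2\delta$.

Put $y_l=q|s_l|$. For any test $e$ and any set $F$, it follows that
$$\big|\lambda_e(F)/m-\mathbb P(\iota=e,\ y_{T_e}\in F)\big|\le6rq^2\delta.$$
By (8), the last probability is within $2\delta$ of $\mathbb P(y_{T_e}\in F)/m$. Multiplying by $m$ proves the claim. ∎

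*Proof of Lemma 3.* (a) Take the basic martingale, and put $M_t=D(U_j,V_j)$ throughout epoch $j$. In epoch $j\le h$, obtain $X_t$ from $M_t$ by setting the blocks before $G_j$ to zero. In the last epoch, put $X_t=M_t$. This is a fitting pair. Block $j$ contributes to the cost only in epochs $j+1,\dots,h$, so the cost is at most
$$\sum_{j\le h}|G_j|\,\frac\gamma{L_j}\sum_{j<i\le h}L_i\le\frac{r\gamma}{B-1}\le\frac{2r\gamma}B.$$

(b) Take a fitting pair of cost $R_\mu$. Each epoch $j\le h$ contains a date $t_j$ with $\mathbb E\|M_{t_j}-X_{t_j}\|\le R_\mu/L_j$. The last epoch has at least $d-2L_1\ge L_1$ dates, so it contains a date $t_{h+1}$ with error at most $R_\mu/L_1$.

Put $(U_j,V_j)=D^{-1}M_{t_j}$, $s_{G_j}=(D^{-1}X_{t_j})_{G_j}$ and $\xi=D^{-1}X_{t_{h+1}}$. The map $D^{-1}$ multiplies block $j$ by $L_j/\gamma\le L_1/\gamma$, and the last $m$ coordinates by $1/\gamma$. Lemma 8 therefore applies with $\delta=R_\mu/\gamma$. ∎

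*Proof of Lemma 4.* We undo the scaling by $1/m$, so that all costs are multiplied by $m$. For any martingale $M$ and any $l\in[r]\setminus G_j$,
$$\mathbb E|M_{2j-1,l}-1|+\mathbb E|M_{2j,l}+1|\ge(1-\mathbb EM_{2j-1,l})+(1+\mathbb EM_{2j,l})=2.$$
Equality holds if this coordinate lies in $[-1,1]$ at both dates. Summed over $j$ and $l$, these terms contribute at least $2(h-1)r=m\varepsilon_0$ to the cost.

(a) Use the basic martingale, with value $(U_j,V_j)$ at dates $2j-1$ and $2j$, and its terminal value from date $2h+1$ on. The terms above sum to exactly $m\varepsilon_0$, and $X$ can be chosen so that all other terms vanish.

(b) In an optimal fitting pair, the other terms sum to at most $\delta=m(R_\mu-\varepsilon_0)$. In particular $\delta\ge0$. Apply Lemma 8 at the dates $2,4,\dots,2h,2h+1$. ∎

*Proof of Lemma 5.* Send $x$ to $\pm\mathbf e_i/d$ with probability $(1\pm kdx_i)/(2k)$. This is a martingale kernel, and it maps each centred $\mu_t$ to $\zeta$. Thus
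$$\delta_0\preceq_c\mu_{t+1}\otimes\varrho_{1/2},\qquad\mu_t\otimes\varrho_{1/2}\preceq_c\zeta\otimes\varrho_1,$$
where $\preceq_c$ is the convex order. Adding these relations gives $\mu_t'\preceq_c\mu_{t+1}'$.

Suppose $R_\mu\le\varepsilon$. With probability $1/d$, run an optimal fitting pair for $\mu$, with an independent constant last coordinate of law $\varrho_{1/2}$. Otherwise, let both processes stay at $0$ until a uniform date in $\{2,\dots,d\}$, jump together to an independent sample of $\zeta\otimes\varrho_1$, and remain there. This is a fitting pair for $\mu'$ of cost at most $\varepsilon/d$. The value of $\chi$ is constant along each path, so the payoff is zero and $\mu'$ is positive.

Now suppose $\mu'$ is not $\alpha$-negative, and put $\delta=\alpha\varepsilon/d$. Then some fitting pair $(M',X')$ has cost at most $\delta$ and $\mathbb Ef^*(M')\ge-\delta$. Hence $\mathbb Ef^*(X')\ge-2\delta$.

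Let $H_t=\{\chi(X_t')=0\}$, an event of probability $1/d$. Each change of $\chi$ along $X'$ contributes $-1/4$ to the payoff, so $\mathbb P(H_1\setminus H_t)\le8\delta$. Let $M$ and $X$ be the first $k$ coordinates of $M'$ and $X'$. Given $H_t$, the law of $X_t$ is $\mu_t$. Its law given $H_1$ is therefore within total variation distance $8d\delta$ of $\mu_t$. Both laws are carried by the $\ell^1$ ball of radius $1/d$, so their Wasserstein distance is at most $16\delta$.

Since $H_1\in\mathcal F_1$, the process $M$ remains a martingale given $H_1$, and $\sum_t\mathbb E[\|M_t-X_t\|\mid H_1]\le d\delta$. Thus $R_\mu\le d\delta+16d\delta=17\alpha\varepsilon$. ∎
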